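# When Nature Can Move First in Robust Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust concurrent stochastic games model agents who act simultaneously while the transition probabilities are only known to lie in given uncertainty sets. For interval sets of fixed support and reachability objectives, He and Parker showed that the zero-sum value is the same whether nature chooses the transition function before or after the players choose their strategies. We extend this equivalence for finite two-player zero-sum games with $(s,a)$-rectangular uncertainty, history-dependent strategies, and a nature that fixes one transition function for the whole play. It holds for *arbitrary* uncertainty sets when the objective is mean-payoff or prefix-independent $\omega$-regular. It holds for *every* bounded prefix-independent Borel objective when the sets are countable. The second result is sharp: every uncountable set yields a counterexample. The reduction to a game in which nature may revise its choices fails in this generality, so we construct a strategy that learns the model at arbitrarily small cost. For semialgebraic sets with parity or mean-payoff objectives and rational data, the robust value is consequently a computable algebraic number.

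## 1 Introduction

Controllers for systems of interacting agents are often synthesised from *concurrent stochastic games* (CSGs) [21]. The transition probabilities of such a model usually come from measurements, so a useful guarantee has to hold for a whole set $\mathcal P$ of transition functions. He and Parker [12] introduced *robust CSGs* (RCSGs) for this purpose. Their central zero-sum result [12, Theorem 1] is the identity

$$\sup_{\sigma}\inf_{\tau}\inf_{P\in\mathcal P}\mathbb E_s^{\sigma,\tau,P}[X]\;=\;\inf_{P\in\mathcal P}\sup_{\sigma}\inf_{\tau}\mathbb E_s^{\sigma,\tau,P}[X].\tag{1}$$

On the left, player 1 commits to a strategy without knowing $P$. On the right, he is told $P$ first. Thus, in the worst case, ignorance of the model costs nothing.

The identity is given in [12] for interval sets of fixed support, with reachability probabilities, reachability rewards and finite-horizon objectives. Its proof lets nature choose again at every step and restricts it to the vertices of a polytope. This leaves out many sets obtained from data, such as Euclidean and Kullback–Leibler balls, which are curved and may have varying support. It also leaves out general liveness and long-run performance requirements.

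**Contributions and challenges.** For finite two-player zero-sum RCSGs with $(s,a)$-rectangular uncertainty, we prove (1) in two cases (Theorem 1):

- The objective is mean-payoff or prefix-independent $\omega$-regular, and the uncertainty sets are arbitrary. They need not be convex, closed or of fixed support.
- The objective is any bounded prefix-independent Borel function, and the sets are countable.

In the second case countability cannot be weakened (Theorem 3). We also prove (1), even against a nature that revises its choices, for polytopes with objectives that are submixing for nature (Theorem 4), and for arbitrary sets with non-negative reachability rewards (Proposition 1). Reachability rewards of mixed sign are not treated.

The main difficulty is that a nature which revises its choices can be strictly stronger than one which does not (Example 2). Player 1 must therefore exploit the fact that $P$ is fixed, which he does by learning it. But near-optimal concurrent play may require irreversible risks, and a risk that is justified under one hypothesis may be harmful under another. We construct an *observable* loss that bounds this harm under every model and stays small under the correct one.

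**Related work.** The closest results after [12] concern a single agent. For robust MDPs, Chatterjee et al. [6] treat mean payoff with polytopes, and Grand-Clément, Petrik and Vieille [11] prove strong duality for mean payoff with compact $(s,a)$-rectangular sets. Asadi et al. [3] treat parity with polytopes, Latha et al. [16] reduce $\omega$-regular robust models to games, and Heck et al. [14] treat total reward with compact sets. The results of [3, 6, 11, 14] come with memoryless optimal policies, which concurrent parity and mean-payoff games lack. The later work on RCSGs in [13] keeps the objectives of [12]. For reachability alone, our result is close to Everett's theory of recursive games [8].

We borrow certificates from Martin [18] and Maitra and Sudderth [17], and the device of resetting a strategy from work on subgame-optimality [9, 10]. The perturbation bounds are due to Solan [22] and Chatterjee [4]. Testing countably many hypotheses goes back at least to Cover [7], and testing during play is used for multi-environment MDPs [5, 20]. Theorem 4 adapts an argument that Gimbert and Kelmendi [10] gave for turn-based games.

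## 2 Preliminaries

We write $\mathcal D(Y)$ for the distributions on a finite set $Y$, and $p\cdot f=\sum_y p(y)f(y)$.

### 2.1 Robust Concurrent Stochastic Games

**Definition 1 (RCSG).** An RCSG has a finite set $S$ of states and finite non-empty action sets $A_1(s),A_2(s)$ at each state. Its *slots* are the elements of $S'=\{(s,a):s\in S,\ a\in A_1(s)\times A_2(s)\}$. Each slot $x$ has a non-empty *uncertainty set* $\mathcal P_x\subseteq\mathcal D(S)$. The set of transition functions is the product $\mathcal P=\prod_x\mathcal P_x$; this is $(s,a)$-rectangularity.

The *nodes* are the elements of $N=S\cup S'$. The successors of a state $s$ are its slots $(s,a)$, and every state is a successor of every slot. A *play* is an infinite path $z_0z_1\dots$ and a *history* is a finite one. Paths may start at any node and need not have positive probability. We write $\mathcal F_t$ for the $\sigma$-field generated by $z_0,\dots,z_t$.

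Strategies $\sigma$ of player 1 and $\tau$ of player 2 map histories ending in a state to distributions over the available actions. A *box* is a product $K=\prod_xK_x$ of non-empty subsets of $\mathcal D(S)$. A *$K$-policy* $\nu$ of nature maps each history ending in a slot $x$ to a member of $K_x$, from which the next state is drawn. The players observe only the history. We regard a transition function $P$ both as a singleton box and as a policy.

### 2.2 Objectives

Except in Proposition 1, an *objective* is a Borel function $X$ from plays to $[0,1]$, which player 1 maximises. It is *prefix-independent* if $X(z_0z_1\dots)=X(z_1z_2\dots)$ for every play.

- An *$\omega$-regular* objective is the indicator of the language of a deterministic parity automaton over $N$. Parity, Rabin, Streett and Muller conditions are prefix-independent examples. Reachability and safety become parity conditions once the relevant states are made absorbing.
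- A *mean-payoff* objective is the $\liminf$ or the $\limsup$ of $\frac1n\sum_{t<n}r(z_t)$, where $r:N\to[0,1]$.

**Definition 2 (Values).** The *player-first* value $V^{\rm pf}(s)$ and the *nature-first* value $V^{\rm nf}(s)$ are the left and right sides of (1). The *dynamic* value is $V^{\rm dyn}(s)=\sup_\sigma\inf_{\tau,\nu}\mathbb E_s^{\sigma,\tau,\nu}[X]$, where $\nu$ ranges over $\mathcal P$-policies.

Clearly $V^{\rm dyn}\le V^{\rm pf}\le V^{\rm nf}$.

## 3 Static Uncertainty

Throughout this section $X$ is prefix-independent.

**Theorem 1 (Player/nature-first Equivalence).** *Consider an RCSG with a prefix-independent objective $X$. Then $V^{\rm pf}=V^{\rm nf}$ in each of the following cases:*

*(a) $X$ is $\omega$-regular or mean-payoff, and the sets $\mathcal P_x$ are arbitrary;*

*(b) every $\mathcal P_x$ is countable.*

*Proof (Sketch).* We cover $\mathcal P$ by countably many small boxes. Player 1 tries them in turn. He abandons a box when it fails a statistical test or exhausts a loss budget. The budgets are summable, and almost surely some box is kept forever. The full proof ends this section.

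**Stopping games and certificates.** Let $K$ be a box and $g:N\to[0,1]$. A *counter-strategy* is a triple $(\tau,\nu,\theta)$, where $\nu$ is a $K$-policy and $\theta\le\infty$ is a stopping time. The payoff $X^{g,\theta}$ equals $g(z_\theta)$ if $\theta<\infty$, and $X$ otherwise. Define

$$V_K^g(z)=\inf_{\tau,\nu,\theta}\ \sup_\sigma\ \mathbb E_z^{\sigma,\tau,\nu}[X^{g,\theta}].$$

For $g\equiv1$ we may take $\theta=\infty$, and we write $V_K$. Stopping at once or never gives $V_K^g\le\min(g,V_K)$.

For a real function $f$ on the successors of $z$, let $F_z(f)$ be the value of the matrix game $(f(z,a))_a$ if $z$ is a state, and $\inf_{p\in K_z}p\cdot f$ if $z$ is a slot. The operator $F_z$ is monotone and commutes with adding constants.

**Definition 3 (Certificate).** A *$(K,g)$-certificate at $z$* is a function $D$ from histories starting at $z$ to $[0,1]$ such that:

- (C1) $D(h)\le F_y(D(h\,\cdot))$ for every history $h$, where $y$ is its last node;
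- (C2) $D(h)\le g(y)$ for the same $h$ and $y$;
- (C3) $\limsup_tD(z_0\dots z_t)\le X(z_0z_1\dots)$ for every play from $z$.

**Lemma 1 (Certificates and Determinacy).** *With $D$ ranging over the $(K,g)$-certificates at $z$,*

$$V_K^g(z)=\sup_DD(z)=\sup_\sigma\inf_{\tau,\nu,\theta}\mathbb E_z^{\sigma,\tau,\nu}[X^{g,\theta}].$$

[Proof in Appendix A.1]

In particular, $V^{\rm nf}=\inf_{P\in\mathcal P}V_P$ and $V^{\rm dyn}=V_{\mathcal P}$. Also, $V_K$ depends on $K$ only through $F$. It is therefore unchanged when a polytope $K_x$ is replaced by its vertex set.

**Gluing boxes.** Rectangularity allows nature to combine two boxes slot by slot. The next lemma shows that one such combination is as good for nature as switching from the first box to the second during play.

**Lemma 2 (Gluing).** *Let $K,K'$ be boxes and $g=V_{K'}$. There is a box $R$ with $R_x\in\{K_x,K'_x\}$ for every $x$ and $V_R\le V_K^g$.* [Proof in Appendix A.2]

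Given a non-empty collection $\mathcal K_x$ of non-empty subsets of $\mathcal D(S)$ for each slot, the *rectangular family* $\mathcal K$ consists of all boxes with $K_x\in\mathcal K_x$ for every $x$. Its *worst-case value* is $w=\inf_{K\in\mathcal K}V_K$.

**Corollary 1 (Preservation of the Worst-case Value).** *Every $K\in\mathcal K$ satisfies $V_K^w=w$. Moreover, $w(x)\le p\cdot w$ for every slot $x$ and $p\in K_x$.*

*Proof.* By Lemma 2, any two functions in $\{V_K:K\in\mathcal K\}$ have a common lower bound in that set. As $N$ is finite, for each $\eta>0$ some $K'\in\mathcal K$ has $g:=V_{K'}\le w+\eta$ at every node. Lemma 2 then gives $R\in\mathcal K$ with

$$w\ge V_K^w\ge V_K^g-\eta\ge V_R-\eta\ge w-\eta .$$

For the second claim, let nature use $p$ at $x$ and stop after one step. ∎

**Tracking a hypothesis.** Fix $K\in\mathcal K$ and $\rho>0$. By Lemma 1 and Corollary 1, each node $y$ has a $(K,w)$-certificate $D^y$ with $D^y(y)\ge w(y)-\rho/2$.

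The *tracking strategy* $\sigma_{K,\rho}$ holds a current certificate, initially $D^{z_0}$, and evaluates it on the history since its adoption. At a state it plays an optimal mixed action of the matrix game in (C1). If, after a step to $z_t$, the certificate is below $w(z_t)-\rho$, the strategy *resets* by adopting $D^{z_t}$.

Let $D_t$ be the value of the current certificate at time $t$, after any reset. Define the *deficit* and the *loss* by

$$d_t=w(z_t)-D_t\in[0,\rho],\qquad L_t=\sum_{i<t,\ z_i\in S}(d_i-d_{i+1}).$$

Both are functions of the history. Against any $\tau$, three properties hold.

- **(T1)** Suppose $z_t$ is a state, or a slot where nature uses a member of $K_{z_t}$. Then
$$\mathbb E[D_{t+1}-D_t\mid\mathcal F_t]\ge\tfrac\rho2\Pr(\text{reset at }t+1\mid\mathcal F_t).$$
This follows from (C1), since a reset raises the certificate value by at least $\rho/2$.
- **(T2)** Every play with finitely many resets satisfies $X\ge\limsup_tw(z_t)-\rho$. This is (C3) for the last certificate, together with prefix-independence.
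- **(T3)** If $P$ lies in *any* box of $\mathcal K$, then $w(z_t)+L_t$ is a submartingale under $P$. At a state its increment is $D_{t+1}-D_t$, and (T1) applies. At a slot its increment is $w(z_{t+1})-w(z_t)$, and Corollary 1 applies.

By (T3), the loss bounds the expected decrease of $w$ even when the hypothesis is wrong. The next lemma shows that it is small when the hypothesis is right. Call a non-empty closed subset of $\mathcal D(S)$ a *cell* if the positive entries of its members are bounded away from zero.

**Lemma 3 (Small Loss).** *Let $K\in\mathcal K$ be a product of cells and let $\delta>0$. For all sufficiently small $\rho$, the strategy $\sigma_{K,\rho}$ satisfies $\Pr(\sup_tL_t>\delta)\le1/4$ from every node, against every $\tau$ and under every $P\in K$.* [Proof in Appendix A.3]

**Theorem 2 (Learning over Countably Many Cells).** *Let $X$ be prefix-independent and let each $\mathcal K_x$ be a countable collection of cells. For every $\varepsilon>0$ there is a strategy $\sigma$ such that*

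$$\mathbb E_z^{\sigma,\tau,P}[X]\ge w(z)-\varepsilon$$

*for all $z$, all $\tau$ and all $P\in\bigcup\mathcal K$.* [Proof in Appendix A.4]

**From cells to arbitrary sets.** For $\lambda>1$ and $p\in\mathcal D(S)$, let

$$B_\lambda(p)=\{q\in\mathcal D(S):\ p(s)/\lambda\le q(s)\le\lambda p(s)\text{ for all }s\}.$$

This set is a polytope and a cell. Write $B_\lambda(P)=\prod_xB_\lambda(P_x)$.

**Lemma 4 (Relative Perturbations).** *Let $X$ be mean-payoff or prefix-independent $\omega$-regular. There is an integer $n$ such that $V_{B_\lambda(P)}\ge V_P-(\lambda^{2n}-1)$ for all $P$ and all $\lambda>1$.* [Proof in Appendix A.5]

*Proof of Theorem 1.* It suffices to show $V^{\rm pf}\ge V^{\rm nf}$.

For (b), apply Theorem 2 with $\mathcal K_x=\{\{p\}:p\in\mathcal P_x\}$. Here $w=V^{\rm nf}$.

For (a), fix $\lambda>1$. Among the distributions with the same support as $p$, the set $B_\lambda(p)$ is a neighbourhood of $p$. There are finitely many supports, and every subset of a Euclidean space is Lindelöf. Hence $\mathcal P_x$ is covered by a countable collection $\mathcal K_x$ of sets $B_\lambda(p)$ with $p\in\mathcal P_x$.

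By rectangularity, every box of $\mathcal K$ equals $B_\lambda(P)$ for some $P\in\mathcal P$. Theorem 2 and Lemma 4 give

$$V^{\rm pf}\ge w\ge V^{\rm nf}-(\lambda^{2n}-1).$$

Let $\lambda\downarrow1$. ∎

We also obtain robust determinacy in the sense of [12].

**Corollary 2 (Robust Determinacy).** *In both cases of Theorem 1, $\inf_\tau\sup_\sigma\inf_P\mathbb E_s^{\sigma,\tau,P}[X]=V^{\rm pf}(s)$.*

*Proof.* The left side lies between $V^{\rm pf}(s)$ and $\inf_P\inf_\tau\sup_\sigma\mathbb E_s^{\sigma,\tau,P}[X]$. The latter is $V^{\rm nf}(s)$ by Lemma 1. ∎

## 4 Limits of the Equivalence

The two cases of Theorem 1 cannot be merged. Countability is exactly the property of uncertainty sets that guarantees (1) for all prefix-independent objectives.

**Theorem 3 (Necessity of Countability).** *Let $S_0$ be finite and $U\subseteq\mathcal D(S_0)$ uncountable. There is an RCSG with a $\{0,1\}$-valued prefix-independent objective for which $V^{\rm pf}=0$ and $V^{\rm nf}=1$ at some state. In this game player 2 has no choices, one slot has uncertainty set $U$, and all other transitions are deterministic.*

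*Proof (Sketch).* Player 1 must eventually recite the binary digits of the distribution he is sampling. Samples reveal these digits too slowly, and any one strategy succeeds for only countably many distributions. Full proof in Appendix B.

Taking $U=\{(p,1-p):\frac13\le p\le\frac23\}$ shows that some restriction on the objective is needed even for the interval models of [12]. Neither of our two standing assumptions can simply be dropped, either.

**Example 1 (Prefix-independence and rectangularity).** Player 1 predicts one toss of a coin whose bias lies in $\{0,1\}$, and both predictions lead to the same slot. Then $V^{\rm nf}=1$ and $V^{\rm pf}=1/2$. The objective is $\omega$-regular but depends on a prefix. Storing the prediction in the state turns it into a reachability objective, but then two slots share one bias and rectangularity is lost.

## 5 Dynamic Uncertainty

The reduction in [12] passes through $V^{\rm dyn}$. The next example shows that this cannot yield Theorem 1. A similar curved set is used in [11] for a different purpose.

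**Example 2 (A dynamic nature is stronger).** There are states $s,b,\top$ and no player choices. State $b$ returns to $s$, and $\top$ is absorbing. The slot of $s$ has the compact convex set $\{p:p(\top)\ge p(b)^2\}$. Player 1 wins if $b$ is visited finitely often.

Under a fixed $p$, either $p(b)=0$ or $\top$ is reached almost surely. Hence $V^{\rm pf}(s)=1$.

Now let $0<\eta\le\frac12$ and $\alpha_k=\eta2^{-k-1}$. After $k$ visits to $b$, let nature use $p(b)=\alpha_k$ and $p(\top)=\alpha_k^2$. Absorption precedes the next visit with probability at most $\alpha_k$, so player 1 wins with probability at most $\eta$. Hence $V^{\rm dyn}(s)=0$.

**Polytopic sets.** Suppose a play $\pi$ is cut into infinitely many finite segments, all starting with the same node. Divide the segments into two infinite subsequences, which form plays $\pi^0$ and $\pi^1$. Following [10], call $X$ *submixing for nature* if always $X(\pi)\ge\min(X(\pi^0),X(\pi^1))$. Parity, Streett and $\liminf$ mean-payoff objectives have this property, as do their finite minima.

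**Theorem 4 (Equivalence for Polytopes).** *Let $X$ be prefix-independent and submixing for nature, and let every $\mathcal P_x$ be a polytope, possibly of varying support. Then $V^{\rm dyn}=V^{\rm pf}=V^{\rm nf}=\min_PV_P$, where $P$ ranges over the vertices of $\mathcal P$.* [Proof in Appendix C.1]

**Reachability rewards.** The unbounded objective of [12] needs a separate argument. Let $T\subseteq S$ and $r:N\to[0,\infty)$. The *reachability reward* is the sum of $r(z_t)$ before the first visit to $T$, and is $\infty$ if $T$ is never visited.

**Proposition 1 (Non-negative Reachability Rewards).** *If player 1 maximises this reward, then $V^{\rm dyn}=V^{\rm pf}=V^{\rm nf}$ in $[0,\infty]$ for arbitrary sets $\mathcal P_x$.* [Proof in Appendix C.2]

## 6 Value Computation

The definition of $V^{\rm pf}$ involves infinite-memory strategies and a hidden parameter. Theorem 1 replaces it by a finite-dimensional optimisation over ordinary CSGs.

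**Corollary 3 (Semialgebraic Uncertainty).** *Let each $\mathcal P_x$ be given by a first-order formula over the real field with rational coefficients. Let $X$ be prefix-independent $\omega$-regular, or mean-payoff with rational rewards. Then $V^{\rm pf}(s)$ is an algebraic number that can be computed exactly.*

*Proof.* The relation $V_P(s)=v$ is effectively first-order definable in $(P,v)$. For $\omega$-regular $X$, the value of the product with a parity automaton is a finite nesting of least and greatest fixed points of one-step operators [2]. For mean payoff, it is the limit of the solutions of Shapley's discounted equations [19, 21]. Hence $V^{\rm pf}(s)=\inf_{P\in\mathcal P}V_P(s)$ is definable, and quantifier elimination computes it. ∎

## 7 Conclusion

Under static $(s,a)$-rectangular uncertainty, player 1 can guarantee the worst-case known-model value, up to any $\varepsilon>0$, without being told the model. This holds for arbitrary sets with mean-payoff or prefix-independent $\omega$-regular objectives, and for countable sets with all bounded prefix-independent Borel objectives. It remains open exactly which objectives satisfy (1) for all uncertainty sets. Our proof covers any prefix-independent objective with a uniform perturbation bound as in Lemma 4. Efficient algorithms for Corollary 3 are another direction for future work.

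# Appendix

## A Proofs for Static Uncertainty

### A.1 Proof of Lemma 1

We follow Martin's argument [18], adding the stopping option and allowing arbitrary sets $K_x$.

Given a certificate $D$, let player 1 play optimally in the matrix games of (C1). Against any counter-strategy, $D(z_0\dots z_{t\wedge\theta})$ is a bounded submartingale. Its limit is at most $X^{g,\theta}$ by (C2) and (C3). Thus

$$c:=\sup_DD(z)\le\sup_\sigma\inf_{\tau,\nu,\theta}\mathbb E[X^{g,\theta}]\le V_K^g(z).$$

Here $c\ge0$, as $D\equiv0$ is a certificate. It remains to show $V_K^g(z)\le v$ for every $v\in(c,1]$.

**An auxiliary game.** Prover and Refuter start from the node $z_0=z$ and the *claim* $v_0=v$. In round $t$, Refuter wins at once if $v_t>g(z_t)$. Otherwise:

1. Prover chooses a $[0,1]$-valued function $f$ on the successors of $z_t$ with $F_{z_t}(f)\ge v_t$.
2. Refuter chooses a successor $z_{t+1}$ with $f(z_{t+1})>0$, and the claim becomes $v_{t+1}=f(z_{t+1})$.

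Both have a legal move because $0<v_t\le1$. Prover wins an infinite run if $\limsup_tv_t\le X(z_0z_1\dots)$. Perfect-information games with Borel winning sets are determined, whatever the set of moves [15, Theorem 20.5].

Suppose Prover has a winning strategy. Let $D(h)$ be the claim reached when Refuter follows $h$, and put $D=0$ from the first step at which the chosen $f$ vanishes. This is a certificate with $D(z)=v>c$, a contradiction. So Refuter has a winning strategy, which we fix.

**The counter-strategy.** Let $\delta>0$ and $\delta_t=\delta2^{-t-1}$. We inductively assign numbers $C(h)$ to histories. Some histories are *live*, and carry a position consistent with Refuter's strategy that has path $h$ and claim $C(h)$. The history $z$ is live, with $C(z)=v$.

Let $h=z_0\dots z_t$ be live. If $C(h)>g(z_t)$, stop at $h$. Otherwise put, for each successor $y$,

$$m(y)=\inf\{f(y): f\text{ is legal at this position and Refuter answers }f\text{ with }y\},\qquad\inf\emptyset=1.$$

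We claim that $F_{z_t}(m)\le C(h)$. If not, $f=\max(m-\eta,0)$ is legal for small $\eta>0$. Refuter's answer $y$ has $f(y)>0$, so $m(y)\le f(y)=m(y)-\eta$, which is absurd.

If the set defining $m(y)$ is empty, put $C(hy)=1$ and stop at $hy$. Otherwise choose a legal $f$ that is answered by $y$ and has $f(y)\le m(y)+\delta_t$. Extend the position by $f$ and $y$, and declare $hy$ live with $C(hy)=f(y)$.

If $z_t$ is a state, player 2 plays optimally in the matrix game $m$. If it is a slot, nature chooses $p\in K_{z_t}$ with $p\cdot m\le F_{z_t}(m)+\delta_t$.

Write $C_t=C(z_0\dots z_{t\wedge\theta})$. Against every $\sigma$ we have $\mathbb E[C_{t+1}\mid\mathcal F_t]\le C_t+2\delta_t$. So $C_t+2\delta2^{-t}$ is a bounded supermartingale, and $C_t$ converges almost surely.

The limit is at least $X^{g,\theta}$. If $\theta<\infty$, this holds by the stopping rule. If $\theta=\infty$, the positions form an infinite run that Refuter wins. Hence $V_K^g(z)\le v+2\delta$, and $\delta$ was arbitrary. ∎

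### A.2 Proof of Lemma 2

We use the following fact, valid for any box $K$ and any $g$.

(∗) *Let $(\tau,\nu,\theta)$ be $\eta$-optimal for $V_K^g(y)$ and let $\theta'$ be a stopping time. Replace the payoff by $V_K^g(z_{\theta'})$ on the event $\{\theta'\le\theta,\ \theta'<\infty\}$. Against every $\sigma$, the new payoff still has expectation at most $V_K^g(y)+\eta$.*

Indeed, player 1 may follow $\sigma$ until $\theta'$ and then switch to a strategy that guarantees $V_K^g(z_{\theta'})$ up to an arbitrarily small error. Such a strategy exists by Lemma 1 and prefix-independence.

Now let $g=V_{K'}$, $u=V_K^g\le g$ and $Z=\{y\in N:u(y)<g(y)\}$. Put $R_x=K_x$ for $x\in Z$, and $R_x=K'_x$ otherwise. If $Z$ is empty there is nothing to prove. Otherwise let $\gamma=\min_Z(g-u)$, fix $0<\eta<\gamma$, and put $\eta_k=\eta2^{-k-1}$.

Player 2 and nature play in phases. Phase $k\ge0$ starts at time $t_k$, with $t_0=0$, in some node $y$.

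- If $y\in Z$, they follow an $\eta_k$-optimal counter-strategy for $V_K^g(y)$. The phase ends when that counter-strategy would stop, or when the play leaves $Z$, whichever comes first. It does not stop at once, since $g(y)>u(y)+\eta_k$.
- If $y\notin Z$, they follow an $\eta_k$-optimal counter-strategy for $V_{K'}(y)=u(y)$ that never stops. The phase ends when the play enters $Z$.

Each phase has at least one step, and the resulting policy of nature is an $R$-policy.

Fix $\sigma$. Let $Y_k=u(z_{t_k})$ if $t_k<\infty$, and $Y_k=X$ otherwise. Let $I_k$ indicate the event that $t_k<\infty$ and $z_{t_k}\in Z$.

Apply (∗) to each phase, with $\theta'$ the time of leaving $Z$ or of entering $Z$, respectively. In both cases the modified payoff is $g\ge u+\gamma$ if the phase ends in $Z$. It is $u$ if the phase ends outside $Z$, and $X$ if the phase never ends. Therefore

$$\mathbb E[Y_{k+1}+\gamma I_{k+1}]\le\mathbb E[Y_k]+\eta_k .$$

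Summing gives $\gamma\sum_{k\ge1}\mathbb E[I_k]\le1+\eta$. Of any two consecutive phases, at least one starts in $Z$. So there are almost surely finitely many phases, and $Y_k\to X$. Bounded convergence gives $\mathbb E[X]\le u(z_0)+\eta$. ∎

### A.3 Proof of Lemma 3

Let $\mu>0$ be a lower bound on the positive probabilities occurring in $K$. Let $\gamma>0$ be a lower bound on the gaps between distinct values of $w$, and take $\rho\le\gamma/2$. Fix $\tau$, $P\in K$ and an initial node. Write $\Delta Y_t=Y_{t+1}-Y_t$, and put

$$q_t=\Pr(w(z_{t+1})\ne w(z_t)\mid\mathcal F_t),\qquad m_t=\mathbb E[\Delta d_t\mid\mathcal F_t].$$

**Changes of $w$.** By (T1), $D_t$ is a submartingale with values in $[0,1]$. Hence $\mathbb E[(\Delta D_t)^2]\le\mathbb E[D_{t+1}^2]-\mathbb E[D_t^2]$, and these terms sum to at most 1. Whenever $w$ changes, $|\Delta D_t|\ge\gamma-\rho\ge\gamma/2$. Thus

$$\sum_t\mathbb E[q_t]\le\beta:=4/\gamma^2 .$$

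**Drift of the deficit.** Since $D_t$ is a submartingale and $0\le w\le1$, we have $m_t\le q_t$. Also $m_t\le\rho$. At a slot, $q_t$ is either $0$ or at least $\mu$. So $m_t\le\rho q_t/\mu$ whenever $z_t$ is a slot.

**Variance of the deficit.** Put $e_t=\rho-d_t\in[0,\rho]$. Then

$$(\Delta d_t)^2=e_{t+1}^2-e_t^2+2e_t\Delta d_t .$$

Taking expectations, using $e_tm_t\le\rho q_t$ and summing gives

$$\sum_t\mathbb E[(\Delta d_t)^2]\le\rho^2+2\rho\beta.$$

So the martingale $M_t=\sum_{i<t,\ z_i\in S'}(\Delta d_i-m_i)$ satisfies $\mathbb E[M_t^2]\le\rho^2+2\rho\beta$.

**The loss.** By telescoping,

$$L_t=d_0-d_t+\sum_{i<t,\ z_i\in S'}\Delta d_i\ \le\ \rho+M_t+\frac\rho\mu\sum_iq_i .$$

Doob's $L^2$ maximal inequality now yields

$$\mathbb E\big[\sup_tL_t\big]\le\rho+2\sqrt{\rho^2+2\rho\beta}+\rho\beta/\mu .$$

This bound tends to $0$ with $\rho$, and does not depend on $\tau$, $P$ or the initial node. Since $\sup_tL_t\ge L_0=0$, Markov's inequality completes the proof. ∎

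### A.4 Proof of Theorem 2

List the boxes of $\mathcal K$ as $K^1,K^2,\dots$, each occurring infinitely often. Put $\delta_k=\varepsilon2^{-k-2}$. Choose $\rho_k\le\delta_k$ small enough for Lemma 3 with $K^k$ and $\delta_k$. Choose $c>0$ such that

$$2|S||S'|\sum_{n\ge1}e^{-2c^2\sqrt n}\le\tfrac14 .$$

The strategy $\sigma$ proceeds in epochs. In epoch $k$ it runs $\sigma_{K^k,\rho_k}$ afresh from the current node. The epoch ends as soon as one of two events occurs:

- **(E1)** The loss in this epoch exceeds $\delta_k$.
- **(E2)** Some slot $x$ has produced $n\ge1$ outcomes in this epoch, and their empirical distribution is at sup-distance more than $cn^{-1/4}$ from $K^k_x$.

Every epoch has at least one step. Fix $\tau$ and $P\in\bigcup\mathcal K$. To study an epoch, we condition on the history at its start and let its tracking strategy run forever. This changes neither the probability that the epoch ends nor the measure on the plays where it does not. We may also draw the successive outcomes of each slot $x$ in advance, as an i.i.d. sequence with law $P_x$.

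**Step 1: little value is lost.** Let $\Lambda_t$ be the sum of the losses of all epochs up to time $t$, each step being charged to the epoch that performs it. By (T3), $w(z_t)+\Lambda_t$ is a submartingale.

In epoch $k$ the loss grows by at most $\rho_k$ per step. By (E1) it never exceeds $\delta_k+\rho_k\le2\delta_k$. Hence $\Lambda_t\le\varepsilon/2$ on every play, and $\mathbb E[w(z_t)]\ge w(z_0)-\varepsilon/2$. The reverse Fatou lemma gives

$$\mathbb E\big[\limsup_tw(z_t)\big]\ge w(z_0)-\varepsilon/2.\tag{A.1}$$

**Step 2: some epoch lasts forever.** Suppose $P\in K^k$ and epoch $k$ starts. Event (E1) has conditional probability at most $1/4$ by Lemma 3. Event (E2) has conditional probability at most $1/4$ by Hoeffding's inequality and the choice of $c$. So the epoch ends with conditional probability at most $1/2$. There are infinitely many such $k$, so almost surely only finitely many epochs start.

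**Step 3: the last epoch attains the remaining value.** Fix any $k$, and call a slot $x$ *wrong* if $P_x\notin K_x^k$. As $K_x^k$ is closed, $P_x$ is then at positive distance from it. By the strong law of large numbers and (E2), wrong slots are almost surely visited only finitely often on the event that epoch $k$ never ends.

Now fix a time $n$ in the run of the tracking strategy. Consider the steps from $n$ until the first visit to a wrong slot at or after $n$. Property (T1) applies to each of them, and $D_t\in[0,1]$. So the expected number of resets in these steps is at most $2/\rho_k$, and their number is almost surely finite.

Taking all $n$, we find that an epoch which never ends almost surely has finitely many resets. By Step 2, (T2) and prefix-independence,

$$X\ge\limsup_tw(z_t)-\varepsilon/2\quad\text{almost surely}.$$

Together with (A.1), this proves the theorem. ∎

### A.5 Proof of Lemma 4

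We use the following known bound. Consider two finite CSGs with the same $n$ states and the same actions. Suppose their transition probabilities have the same supports, and corresponding positive probabilities have ratio in $[1/\lambda,\lambda]$. Then their values differ by at most $\lambda^{2n}-1$, for parity objectives and for mean-payoff objectives with state rewards in $[0,1]$.

For parity, this is proved in [4, Section 4.2]. For mean payoff, the argument is Solan's [22]. The bound holds for normalised discounted rewards in Markov chains, uniformly in the discount factor [4, Lemma 3]. It passes to discounted games because they have memoryless optimal strategies [21]. Finally, both mean-payoff values equal the limit of the discounted values [19].

Let $H$ be the finite CSG with state set $N$ defined as follows. At $s\in S$, the joint action $a$ leads to $(s,a)$. At a slot $x$, player 2 chooses a vertex of $B_\lambda(P_x)$, from which the next state is drawn. Let $H_0$ have the same actions, but let every action at $x$ have distribution $P_x$.

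If $X$ is $\omega$-regular, take the product of both games with a deterministic parity automaton for $X$. The number $n$ of states does not depend on $P$ or $\lambda$, and the bound above applies to $H$ and $H_0$.

A pair $(\tau,\nu)$ in which $\nu$ uses only vertices is a strategy of player 2 in $H$. Its vertex choices are functions of the history, so observing them would not help player 1. By the remark after Lemma 1, $V_{B_\lambda(P)}\ge\operatorname{val}(H)$.

In $H_0$, every $(P,1)$-certificate $D$ at $z$ still lets player 1 guarantee $D(z)$, by the submartingale argument of A.1. Hence $\operatorname{val}(H_0)\ge V_P$, and

$$V_{B_\lambda(P)}\ge\operatorname{val}(H)\ge\operatorname{val}(H_0)-(\lambda^{2n}-1)\ge V_P-(\lambda^{2n}-1).\qquad∎$$

## B Proof of Theorem 3

The states are $S_0\cup\{\star\}$. State $\star$ has one slot, with uncertainty set $U$. At each state of $S_0$, player 1 chooses a *letter* in $\{0,1\}^{S_0}$ and the play returns to $\star$. Each round thus consists of one sample and one letter.

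For $p\in\mathcal D(S_0)$ and $j\ge1$, define the letter

$$c_j(p)=\big(\lfloor2^{j-1}p(s)\rfloor\bmod2\big)_{s\in S_0}.$$

The *code* $c_1(p)c_2(p)\dots$ determines $p$. If the codes of $p$ and $q$ agree before position $j$, the total variation distance between $p$ and $q$ is at most $|S_0|2^{1-j}$.

Put $X=1$ if there are infinitely many samples, their empirical distribution converges to some $p$, and the sequence of letters has a suffix in common with the code of $p$. Put $X=0$ otherwise. This objective is Borel and prefix-independent. A player who knows $p$ wins almost surely by reciting its code, so $V^{\rm nf}(\star)=1$.

Fix $\sigma$. For a history $h$ ending in $\star$ and an integer $m\ge0$, say that $p$ has *type* $(h,m)$ if, under $p$, the continuation of $\sigma$ after $h$ outputs $c_{m+1}(p)c_{m+2}(p)\dots$ with probability greater than $3/4$.

Suppose $\sigma$ wins with positive probability under $p$. The empirical distribution converges to $p$ almost surely. So for some $k$ and $l$, with positive probability the letters after round $k$ are $c_{l+1}(p)c_{l+2}(p)\dots$. By Lévy's zero–one law, this event has conditional probability greater than $3/4$ after some history of $k'\ge k$ complete rounds. Hence $p$ has a type, with $m=l+k'-k$.

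Let $p\ne q$ have the same type $(h,m)$, and suppose their codes first differ at a position $j>m$. The event that letter $j-m$ of the continuation is $c_j(p)$ has probability greater than $3/4$ under $p$ and less than $1/4$ under $q$. This letter is chosen after at most $j$ samples, so

$$j\,|S_0|\,2^{1-j}>\tfrac12 .$$

This bounds $j$. Distinct distributions of one type therefore differ within a fixed finite prefix of their codes, so there are finitely many of them.

There are countably many types. Thus $\sigma$ wins with positive probability for only countably many $p$, and it wins with probability $0$ for some $p\in U$. Hence $V^{\rm pf}(\star)=0$. ∎

## C Proofs for Dynamic Uncertainty

### C.1 Proof of Theorem 4

By Lemma 1, $V^{\rm dyn}$ is unchanged when each polytope is replaced by its vertex set. It suffices to prove $V_K\ge\min_{P\in K}V_P$ for finite boxes $K$.

We use induction on $\sum_x|K_x|$, the singleton case being trivial. Split some $K_x$ into non-empty parts $K_x^0$ and $K_x^1$. The resulting boxes $K^0,K^1$ form a rectangular family with worst-case value $w=\min(V_{K^0},V_{K^1})$. We must show $V_K\ge w$.

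Fix $\tau$, a $K$-policy $\nu$ and $\rho>0$. By the definition of $V_K$, player 1's strategy may depend on them. He runs two tracking strategies: copy 0 is $\sigma_{K^0,\rho}$ started at $z_0$, and copy 1 is $\sigma_{K^1,\rho}$ started at $x$.

Copy 0 is active initially. At every history $h$ ending in $x$, the copy $i$ with $\nu(h)\in K_x^i$ becomes active. Only the active copy chooses actions and receives new nodes. The other waits at $x$, so each copy sees a valid path.

Let $d_t^i$ be the current deficit of copy $i$, and put

$$\Phi_t=w(z_t)-d_t^0-d_t^1 .$$

The increment of $\Phi_t$ equals the increment of the active copy's certificate value, and (T1) applies to every step of that copy. Since $\Phi_t$ is bounded, it converges almost surely and the expected total number of resets is finite.

Consider a play with finitely many resets. If one copy is eventually always active, (T2) and prefix-independence give $X\ge\liminf_tw(z_t)-\rho$. Otherwise both copies see infinite plays that visit $x$ infinitely often. Each of these has payoff at least $w(x)-\rho$ by (T2). Submixing, applied from the first visit to $x$, gives

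$$X\ge w(x)-\rho\ge\liminf_tw(z_t)-\rho.$$

Since $w(z_t)\ge\Phi_t$, we conclude that

$$\mathbb E[X]\ge\mathbb E[\lim_t\Phi_t]-\rho\ge\Phi_0-\rho\ge w(z_0)-3\rho .$$

As $\rho$ was arbitrary, $V_K\ge w$. ∎

### C.2 Proof of Proposition 1

The first part adapts the almost-sure reachability analysis of [1]. A *move* is an action of player 2 at a state, or a member of $\mathcal P_x$ at a slot $x$. At slots we give player 1 a single dummy action. A move is *$Y$-safe* if it leads into $Y$ with probability 1 against every action of player 1.

For $T\subseteq Y\subseteq N$, let $\Gamma(Y)$ be the least set that contains $T$ and is closed under the following rule. A node of $Y$ belongs to $\Gamma(Y)$ if, for each action of player 1 there, some $Y$-safe move enters $\Gamma(Y)$ with positive probability. Put $Y_0=N$ and $Y_{i+1}=\Gamma(Y_i)$. These sets decrease to a set $W=\Gamma(W)$.

**Upper bound on $W$.** Rank the nodes of $W$ by the stage at which they enter $\Gamma(W)$. Let player 2 randomise uniformly over the $W$-safe actions. At each slot of $W$, let nature use a fixed $W$-safe move that lowers the rank with positive probability. Then $T$ is reached from $W$ in expected time bounded uniformly over $\sigma$.

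Let $F^W$ be the one-step operator restricted to $W$-safe moves. For $\gamma\in(0,1]$, iterate $u\mapsto r+\gamma+F^Wu$ on $W\setminus T$, starting from $0$ and keeping $u=0$ on $T$. The iterates increase, and the strategies above bound them. As $F^W$ is nonexpansive, they converge to a finite fixed point $u_\gamma$. As $\gamma\downarrow0$, the functions $u_\gamma$ decrease to a solution $u$ of $u=r+F^Wu$.

Choose $P\in\mathcal P$ such that, at every slot $x\in W$, the move $P_x$ is $W$-safe and $P_x\cdot u_\gamma\le F^W_x(u_\gamma)+\gamma/2$. Let player 2 play optimally in the matrix games defining $F^Wu_\gamma$. Before $T$ is reached,

$$u_\gamma(z_t)\ge r(z_t)+\gamma/2+\mathbb E[u_\gamma(z_{t+1})\mid\mathcal F_t].$$

So $T$ is reached almost surely, with expected reward at most $u_\gamma(z_0)$. Hence $V^{\rm nf}\le u$ on $W$.

**Lower bound.** Let $\sigma^*$ play optimally in the matrix games defining $F^Wu$. Enumerate as $\sigma_1,\sigma_2,\dots$ the deterministic strategies that are memoryless from some time on. For $\eta\in(0,1)$, let $\sigma$ follow $\sigma^*$ with probability $1-\eta$ and $\sigma_j$ with probability $\eta2^{-j}$. By Kuhn's theorem, this mixture is equivalent to a strategy.

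Fix $\tau$, $\nu$ and an initial state $s\notin T$. Call a history *possible* if it avoids $T$ and has positive probability for some strategy of player 1.

Suppose some possible history ends outside $W$. Take the least $i$ such that a possible history $h$ ends in $Y_i\setminus Y_{i+1}$. By minimality, only $Y_i$-safe moves are used at possible histories. At each node of $Y_i\setminus Y_{i+1}$, player 1 has an action against which no $Y_i$-safe move enters $Y_{i+1}$. Some $\sigma_j$ follows $h$ and then plays these actions. It misses $T$ with positive probability, so $\sigma$ has infinite expected reward. This case always occurs when $s\notin W$.

Otherwise, only $W$-safe moves are used before $T$. Under $\sigma^*$, the accumulated reward plus $u(z_t)$, stopped at $T$, is a submartingale. If $T$ is missed with positive probability, the expected reward is infinite. If $T$ is reached almost surely, boundedness of $u$ and monotone convergence show that it is at least $u(s)$. So $\sigma$ obtains at least $(1-\eta)u(s)$.

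Letting $\eta\downarrow0$ gives $V^{\rm dyn}\ge u\ge V^{\rm nf}$ on $W$. Outside $W$ we have $V^{\rm dyn}=\infty$. ∎
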